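\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\tot}{\mathsf{d}}

\title{\bf A short proof of the rate of iterative implicit gradients\\
under variational inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaushik and Jin state an $\mathcal O(1/K)$ rate for a projected gradient
method that minimizes a nonconvex loss under a variational inequality
constraint, using $K$ outer steps of size $\beta$ and $T$ inner steps of
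iterative differentiation (ITD). We give a self-contained proof of this rate
from two elementary inequalities: a perturbation bound for the chain rule and
a polarization inequality for projections. The theorem is false as printed,
and we prove it with the necessary corrections. Stationarity is measured by
the gradient mapping, our bound holds for all $K$ and $T$, and the printed
right-hand side follows once $T$ is of order $\log(1/\beta)$. One-dimensional
examples show that both the change of measure and this condition on $T$ are
needed.
\end{abstract}

\section{Introduction}

In hyperparameter optimization, meta-learning and the design of games, the
loss depends on the solution of an inner equilibrium problem. ITD estimates
the gradient of such a loss by differentiating finitely many steps of an inner
solver. Kaushik and Jin \cite{KJ} apply it when the inner problem is a
variational inequality (VI). Their main result, \cite[Theorem 15]{KJ}, is an
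$\mathcal O(1/K)$ stationarity bound, up to an error that decays geometrically
in $T$. Their argument passes through the D-gap function, constraint
qualifications, sensitivity theory for VIs, and separate convergence analyses
of the inner iterates and their Jacobians.

A shorter argument can be assembled from the bilevel literature. Convergence
of the derivatives of a fixed-point iteration goes back to Gilbert \cite{Gil}.
Grazzi et al.\ \cite{GFPS} proved the non-asymptotic error bound for ITD, and
Ghadimi and Wang \cite{GW} proved smoothness of the reduced objective for
strongly convex inner problems. Ji et al.\ \cite{JYL} obtained the outer rate
for ITD without constraints. The closest constrained results, both for a
contractive inner map, are those of Grazzi, Pontil and Salzo \cite{GPS}, for
projected steps with approximate implicit differentiation, and of Palmieri et
al.\ \cite{PRSV}, for Frank--Wolfe steps.

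That route needs four perturbation estimates: an error bound and a Lipschitz
bound, for both the implicit gradient and the total gradient. It also needs an
analysis of inexact projected steps, such as those in \cite{GLZ,RSPS,LL,GPS}.
In \cite{RSPS,LL}, for instance, one writes descent inequalities for the
actual step and for a virtual exact step, adds them, and absorbs the cross
terms by Young's inequality. This note shortens both parts.

\section{Problem Formulation}

Let $X\subseteq\mathbb R^m$, $Y(x)\subseteq\mathbb R^n$ and
$F(\cdot,x):\mathbb R^n\to\mathbb R^n$. The problem of \cite{KJ} is
\begin{equation}\label{P}\tag{P}
\underset{x\in X}{\text{minimize}}\ \ \Phi(x)\triangleq f(y^*(x),x)
\qquad\text{subject to}\quad y^*(x)\in\mathrm{SOL}(Y(x),F(\cdot,x)),
\end{equation}
where the solution set consists of those $y\in Y(x)$ with
$\ip{F(y,x)}{v-y}\ge0$ for all $v\in Y(x)$. For fixed $b,\beta>0$, define the
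inner map and the gradient mapping \cite{Nes} by
\[
z(y,x)\triangleq\proj_{Y(x)}\bigl(y-\tfrac1bF(y,x)\bigr),\qquad
G(x)\triangleq\tfrac1\beta\bigl(x-\proj_X(x-\beta\nabla\Phi(x))\bigr).
\]
Completing the square shows that $z$ is the map $z_b^*$ of \cite{KJ}. The
vector $G(x)$ vanishes exactly at the stationary points of \eqref{P}, and it
equals $\nabla\Phi(x)$ whenever $x-\beta\nabla\Phi(x)\in X$.

\medskip\noindent{\bf Contribution.}

\noindent\emph{(1)} One inequality (Lemma \ref{lem:chain}) gives all four
perturbation estimates. No merit function, constraint qualification or
sensitivity theorem is used. The estimates themselves, and the Jacobian
recursion behind them, are known \cite{GFPS,GW,GPS}; only their common
derivation is ours.

\noindent\emph{(2)} One identity (Lemma \ref{lem:polar}) handles the
projection and the gradient error together. It needs no Young inequality or
auxiliary parameter, and it gives the constants of the unconstrained analysis
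for every $\beta\le1/L$. The unconstrained case is the polarization argument
of \cite[Lemma 2]{PAGE}, and the comparison with the exact step is taken from
\cite{RSPS}. We know no reference for the projected form, although it is
elementary enough to have been noticed before.

\noindent\emph{(3)} We correct \cite[Theorem 15]{KJ}. Theorem \ref{thm:main}
proves the rate and recovers the printed right-hand side. Example \ref{ex}
shows that each departure from the printed conclusion is forced.

\medskip\noindent{\bf Notation.} Norms are Euclidean or spectral. We write
$w=(y,x)$, denote partial Jacobians by $\nabla_xh$ and $\nabla_yh$, and
identify the Jacobian of a scalar function with its gradient. For
$J\in\mathbb R^{n\times m}$, the chain rule expression is
\[
\tot h(w,J)\triangleq\nabla_xh(w)+\nabla_yh(w)\,J .
\]
The projection $p=\proj_Q(u)$ onto a nonempty closed convex set $Q$ is the
unique point of $Q$ such that
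\begin{equation}\label{eq:proj}
\ip{u-p}{p-v}\ge0\qquad\text{for all }v\in Q .
\end{equation}

\begin{assumption}\label{as:1}
(a) The sets $X$ and $Y(x)$ are nonempty, compact and convex, and
$F(\cdot,x)$ is strongly monotone.
(b) There is a nonempty compact convex set $B$ with $z(B\times X)\subseteq B$,
and $z$ and $f$ are continuously differentiable on $B\times X$.
(c) On $B\times X$ we have $\|\nabla_yz\|\le q$ and $\|\nabla_xz\|\le C$, where
$0<q<1$ and $C>0$.
\end{assumption}

These conditions come from \cite[Assumptions 1 and 13]{KJ}, with $B$ the ball
of radius $C_{y_{in}}$ and $C=C'_{x_{in}}$. There the contraction coefficient
is written $q_x$ but enters the theorem as a constant. A uniform $q<1$ exists
because $\|\nabla_yz\|$ attains its maximum on $B\times X$.

\section{Estimation of Implicit Gradient}

We begin with the standard fixed-point description of $y^*$ and its derivative
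(cf.\ \cite{FP,GFPS}). Put $S\triangleq C/(1-q)$.

\begin{lemma}\label{lem:implicit}
Under Assumption \ref{as:1}, the inner VI has a unique solution $y^*(x)$, which
is the fixed point of $z(\cdot,x)$ in $B$. The map $y^*$ is $S$-Lipschitz and
differentiable on $X$. With $w^*=(y^*(x),x)$, its Jacobian $J^*$ satisfies
\begin{equation}\label{eq:implicit}
\|J^*\|\le S,\qquad J^*=\tot z(w^*,J^*),\qquad \nabla\Phi(x)=\tot f(w^*,J^*).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, the solutions of the VI are the fixed points of
$z(\cdot,x)$. Banach's theorem gives one in $B$, and strong monotonicity
excludes a second. For $x,x'\in X$ let $\delta=y^*(x')-y^*(x)$. Subtracting the
two fixed-point equations gives $\|\delta\|\le q\|\delta\|+C\|x'-x\|$, that is,
$\|\delta\|\le S\|x'-x\|$. Expanding $z$ at $w^*$ then gives
\[
\delta=\nabla_yz(w^*)\,\delta+\nabla_xz(w^*)(x'-x)+o(\|x'-x\|).
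\]
So $y^*$ has Jacobian $J^*=(I-\nabla_yz(w^*))^{-1}\nabla_xz(w^*)$. This yields
the first two relations in \eqref{eq:implicit}, and the third is the chain
rule.
\end{proof}

Algorithm \ref{alg} is the method of \cite{KJ}, with the Jacobian recursion
written out as in the proof of their Proposition~14.

\begin{algorithm}[h]
\caption{Projected gradient method with ITD}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x_0\in X$, integers $K,T\ge0$ and a stepsize $\beta>0$.
\FOR{$k=0,\dots,K$}
\STATE Choose $y_0\in B$ and set $J_0=0$.
\STATE For $t=0,\dots,T$, set $y_{t+1}=z(y_t,x_k)$ and
$J_{t+1}=\tot z((y_t,x_k),J_t)$.
\STATE Set $g_k=\tot f((y_{T+1},x_k),J_{T+1})$ and
$x_{k+1}=\proj_X(x_k-\beta g_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $D$ bound $\|y_0-y^*(x_k)\|$ for all $k$. The analysis in \cite{KJ} takes
$y_0=0$ and $D=C_{y_{in}}$. The value $D=\operatorname{diam}B$ covers every
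choice of $y_0$, including warm starts.

\section{Error Bounds and Rate Analysis}

The remaining hypotheses concern smoothness.

\begin{assumption}\label{as:2}
(a) On $B\times X$ we have $\|\nabla_yf\|\le M$, where $M>0$.
(b) For $h\in\{z,f\}$, the maps $\nabla_xh$ and $\nabla_yh$ are Lipschitz in
$y$ on $B\times X$, with constants $L_{h_x}$ and $L_{h_y}$.
(c) The gradient $\nabla\Phi$ is $L$-Lipschitz on $X$, where $L>0$.
\end{assumption}

Parts (a) and (b) come from \cite[Assumptions 9 and 13(a)]{KJ}. Part (c) is the
condition at the end of \cite[Section II]{KJ} that defines the constant $L$ of
their theorem. Proposition \ref{prop}(b) proves it from conditions on $z$ and
$f$. Put
\[
M_z\triangleq q,\qquad M_f\triangleq M,\qquad A_h\triangleq L_{h_x}+SL_{h_y}.
\]

\begin{lemma}\label{lem:chain}
Let Assumptions \ref{as:1} and \ref{as:2}(a,b) hold. If $h\in\{z,f\}$,
$\|J'\|\le S$, and $w,w'\in B\times X$ have the same $x$-component, then
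\begin{equation}\label{eq:chain}
\|\tot h(w,J)-\tot h(w',J')\|\le M_h\|J-J'\|+A_h\|w-w'\| .
\end{equation}
If Assumption \ref{as:2}(b) holds jointly in $(y,x)$, this is true for all
$w,w'\in B\times X$.
\end{lemma}

\begin{proof}
The difference equals
$\nabla_yh(w)(J-J')+[\nabla_xh(w)-\nabla_xh(w')]
+[\nabla_yh(w)-\nabla_yh(w')]J'$.
\end{proof}

Comparing an iterate with a solution now gives the error bound of
\cite[Theorem 2.1]{GFPS}, and comparing two solutions gives smoothness. Define
\[
\eta_T\triangleq A_zD\,(T+1)q^T+Sq^{T+1},\qquad
\varepsilon_T\triangleq A_fDq^{T+1}+M\eta_T .
\]

\begin{proposition}\label{prop}
Let Assumptions \ref{as:1} and \ref{as:2}(a,b) hold.
\begin{itemize}
\item[(a)] For every $k$, we have $\|g_k-\nabla\Phi(x_k)\|\le\varepsilon_T$.
\item[(b)] If Assumption \ref{as:2}(b) holds jointly in $(y,x)$, then
$\nabla\Phi$ is Lipschitz with constant $(1+S)\bigl(A_f+MA_z/(1-q)\bigr)$.
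\end{itemize}
\end{proposition}

\begin{proof}
(a) By contraction, $\|y_t-y^*(x_k)\|\le Dq^t$. Let $e_t=\|J_t-J^*\|$. From
\eqref{eq:implicit} and \eqref{eq:chain} with $h=z$,
\[
e_0\le S,\qquad e_{t+1}\le qe_t+A_zDq^t .
\]
Thus $e_t/q^t$ grows by at most $A_zD/q$ per step, so $e_{T+1}\le\eta_T$. Now
apply \eqref{eq:chain} with $h=f$.

(b) Let $(w,J)$ and $(w',J')$ be the pairs $(w^*,J^*)$ at $x$ and $x'$. Then
$\|w-w'\|\le(1+S)\|x-x'\|$. From \eqref{eq:implicit} and \eqref{eq:chain} with
$h=z$, we get $(1-q)\|J-J'\|\le A_z\|w-w'\|$. Now apply \eqref{eq:chain} with
$h=f$.
\end{proof}

Without constraints, the outer step is handled by the identity
$2\ip{u}{g}=\|u\|^2+\|g\|^2-\|u-g\|^2$. The half of it that we need survives
projection.

\begin{lemma}\label{lem:polar}
Let $Q\subseteq\mathbb R^m$ be closed and convex with $0\in Q$. For
$u,g\in\mathbb R^m$, let $p=\proj_Q(u)$ and $d=\proj_Q(g)$. Then
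\[
2\ip{u}{d}\ge\|p\|^2+\|d\|^2-\|u-g\|^2 .
\]
\end{lemma}

\begin{proof}
Write $u=p+r$ and $g=d+s$. Expanding, the left side minus the right side is
\[
2\ip{r}{d}-\|p-d\|^2+\|(p-d)+(r-s)\|^2
=2\ip{r}{p}+2\ip{s}{d-p}+\|r-s\|^2 .
\]
Both inner products on the right are nonnegative by \eqref{eq:proj}, because
$0\in Q$ and $p\in Q$.
\end{proof}

We come to the main result. Let $\Delta\triangleq\Phi(x_0)-\Phi(x_{K+1})$. In
our notation, the inequality printed in \cite[Theorem 15]{KJ} is
\begin{equation}\label{eq:printed}
\min_{0\le k\le K}\|\nabla\Phi(x_k)\|^2\le
\frac{\Delta}{\beta(\frac12-\beta L)K}
+\Bigl(\frac\beta2+\beta^2L_f\Bigr)(\Gamma_T+M\eta_T),
\end{equation}
where
\[
\Gamma_T=L_f(1+L_S)\sqrt{\frac{\phi_{ab}(y_0)}{C_1}}\,
\frac{\rho^{T+1}}{1-\rho},\qquad \rho=\sqrt{\frac{C_2}{C_1+C_2}} .
\]
Here $L_f$ and $L_S$ are Lipschitz constants, $\phi_{ab}$ is the D-gap
function, which is nonnegative and vanishes at the solution of the VI, and
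$C_1,C_2$ are constants attached to it. The proof below uses only $L_f\ge0$ and
$\Gamma_T\ge0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\{x_k\}$ be generated
by Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] If $\beta\le1/L$, then for all $K,T\ge0$,
\begin{equation}\label{eq:main}
\min_{0\le k\le K}\|G(x_k)\|^2\le\frac1{K+1}\sum_{k=0}^K\|G(x_k)\|^2
\le\frac{2\Delta}{\beta(K+1)}+\varepsilon_T^2 .
\end{equation}
\item[(b)] If $\beta<1/(2L)$ and
$4\varepsilon_T^2\le\beta(1-2\beta L)M\eta_T$, then \eqref{eq:printed} holds for
all $K\ge1$ with $G$ in place of $\nabla\Phi$, even when $\Gamma_T$ is deleted.
This condition holds for all $T\ge T_0$, where $T_0$ is independent of $K$ and
$T_0=\mathcal O(\log(1/\beta))$ as $\beta\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lem:polar} with $Q=(x_k-X)/\beta$, $u=\nabla\Phi(x_k)$ and
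$g=g_k$. Then $p=G(x_k)$ and $d=(x_k-x_{k+1})/\beta$. Since $\nabla\Phi$ is
$L$-Lipschitz on the convex set $X$ and $\beta L\le1$,
\[
\Phi(x_k)-\Phi(x_{k+1})\ \ge\ \beta\ip{u}{d}-\frac\beta2\|d\|^2
\ \ge\ \frac\beta2\bigl(\|G(x_k)\|^2-\|u-g_k\|^2\bigr).
\]
Insert Proposition \ref{prop}(a) and sum over $k$.

(b) The right side of \eqref{eq:main} is nonnegative, so we may multiply it by
$\frac{K+1}{(1-2\beta L)K}\ge1$. Its first term becomes the first term of
\eqref{eq:printed}. Its second becomes at most
$2\varepsilon_T^2/(1-2\beta L)\le\frac\beta2M\eta_T$. The claim about $T_0$
holds because $\varepsilon_T\le(M+A_fD/S)\eta_T$ and
$\eta_T=\mathcal O((T+1)q^T)$.
\end{proof}

Since $\Delta\le\max_X\Phi-\min_X\Phi$, the choices $\beta=1/L$,
$K=\mathcal O(1/\epsilon)$ and $T=\mathcal O(\log(1/\epsilon))$ give an iterate
with $\|G(x_k)\|^2\le\epsilon$.

\begin{remark}
Nothing is lost by omitting the D-gap function. The first term of
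$\varepsilon_T$ serves only to bound
$(L_{f_x}+L_{f_y}\|J^*\|)\|y_{T+1}-y^*\|$. The constants $C_1,C_2$ of
\cite{KJ} are chosen so that
\[
C_1\|y_t-y_{t+1}\|^2\le\phi_{ab}(y_t)-\phi_{ab}(y_{t+1}),\qquad
\phi_{ab}(y_{t+1})\le C_2\|y_t-y_{t+1}\|^2 .
\]
As observed there, this gives $\phi_{ab}(y_t)\le\rho^{2t}\phi_{ab}(y_0)$, and
hence $\|y_t-y_{t+1}\|\le\rho^t\sqrt{\phi_{ab}(y_0)/C_1}$. Sum over $t>T$, and
take $L_f\ge\max(L_{f_x},L_{f_y})$ and $L_S\ge\|J^*\|$, as these constants are
used in the proof of their theorem. Then \eqref{eq:main} also holds, for every
$T$, with $\Gamma_T+M\eta_T$ in place of $\varepsilon_T$, where
$\phi_{ab}(y_0)$ is maximized over $k$.
\end{remark}

It remains to justify the corrections. The proof in \cite{KJ} uses a descent
inequality that fails for projected steps. It also substitutes the gradient
error without squaring it, and does not divide it by
$\beta(\frac12-\beta L)$. The following instances show that the statement
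itself is affected.

\begin{example}\label{ex}
Let $X\subseteq[-1,1]$, $Y(x)=B=[-2,2]$, $b=1$, $y_0=0$ and
$F(y,x)=y-x-\frac12\sin(y-x)$. Then $F(\cdot,x)$ is $\frac12$-strongly monotone,
$z(y,x)=x+\frac12\sin(y-x)$ for all real $y$, $q=\frac12$ and $y^*(x)=x$. Each
loss below satisfies \cite[Assumptions 1, 9 and 13]{KJ}, and the first three
also satisfy Assumption \ref{as:2}(c). Let $\beta\le1$.
\begin{itemize}
\item[(i)] \emph{The gradient mapping is needed.} Take $X=[0,1]$, $f=x$ and
$x_0=0$. Then $x_k=0$ for all $k$, and $\Delta=\Gamma_T=0$. The left side of
\eqref{eq:printed} is $1$, while the right side tends to $0$ as $T\to\infty$.

\item[(ii)] \emph{A condition on $T$ is needed, even in the interior of $X$.}
Take $X=[-1,1]$, $f=y-(1-2^{-T-1})x$ and $x_0=0$. At $x=0$ we have $y_t=0$ and
$J_{t+1}=(1+J_t)/2$, so $J_{T+1}=1-2^{-T-1}$. Hence $g_k=0$ and $x_k=0$ for all
$k$, and $\Delta=\Gamma_T=0$. But $G(0)=\nabla\Phi(0)=2^{-T-1}$. The left side
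of \eqref{eq:printed} is thus $4^{-T-1}$, while the right side is
$\mathcal O(\beta(T+1)2^{-T})$. As $\beta\to0$, the inequality fails unless $T$
is at least of order $\log(1/\beta)$.

\item[(iii)] \emph{The conclusion is stationarity.} The wording of
\cite[Theorem 15]{KJ} asserts convergence to a local optimum. With $X=[-1,1]$,
$f=-x^2$ and $x_0=0$, the method stays at the strict maximizer of $\Phi$.

\item[(iv)] \emph{Assumption \ref{as:2}(c) cannot be dropped.} Take $X=[-1,1]$,
$f=|x|^{3/2}$ and $x_0=9\beta^2/16$. The computed gradients are exact and
$x_k=(-1)^kx_0$. So $\Delta=0$ and $|G(x_k)|=9\beta/8$ for all $k$ and $T$. In
particular, contrary to \cite[Lemma 10]{KJ}, smoothness of $\Phi$ does not
follow from the three numbered assumptions alone.
\end{itemize}
\end{example}

\section{Conclusion}

The $\mathcal O(1/K)$ rate for ITD under VI constraints follows from Banach's
theorem, one estimate for the chain rule and one identity for projections.
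Compared with the printed bound, the result allows twice the stepsize, has a
squared inner error and involves no D-gap constants. We have kept the
hypothesis of \cite{KJ} that the projected map $z$ is smooth. It can fail where
the active inner constraints change, and that case calls for nonsmooth tools
such as those of \cite{BPV}.

\end{document}
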